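\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\plog}{\prec_{\log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
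\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Stability of the Unfolded Forward-Backward Network:\\ Sharp Bounds on the Whole Singular Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chouzenoux, Della Valle and Pesquet bounded the Lipschitz constant of the network obtained by unfolding the forward-backward algorithm, that is, the largest singular value of its Jacobian. We bound the product of the $k$ largest singular values for every $k$, in closed form and without their commutation assumption. For stepsizes at most the inverse Lipschitz constant of the gradient and a constant Tikhonov weight, our formula gives the worst-case geometric mean of these singular values over all convex penalties, at every depth, up to a factor between $1/2$ and $2$. Both constants are best possible. The formula also determines, up to constants, the worst-case Schatten norms of the Jacobian and the variance of the output under white noise. Even the best weighted Lipschitz inequality can overestimate this variance by a factor proportional to the dimension. We extend the upper bound to networks whose barrier parameters are computed by hidden layers, and find the exact threshold for their stability uniformly in depth. For operators of Abel type, we show that the network attains the minimax rate.
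\end{abstract}

\section{Introduction}

\paragraph{Inverse problem}
Let $T\colon\X\to\Y$ be a bounded linear operator between Hilbert spaces, for instance an Abel integral. A signal $x^\dagger$ is to be recovered from a noisy version $y$ of $Tx^\dagger$. The Lipschitz constant of a reconstruction method measures its response to the single most harmful direction of perturbation. White noise excites all directions at once. To quantify its effect one must also know how many directions are amplified and by how much, which is the information carried by the singular values of the Jacobian.

\paragraph{Variational problem}
A standard reconstruction minimizes
\begin{equation}\label{e:var}
x\mapsto \frac12\|Tx-y\|^2+\frac{\tau}{2}\|Dx\|^2+\mu\, g(x).
\end{equation}
Here $D$ is a bounded operator on $\X$, typically a discretized derivative, and $g$ is a proper lower semicontinuous convex function, such as the indicator $\iota_C$ of a closed convex set $C$ or a barrier for $C$.

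\paragraph{Neural network}
Following \cite{CDP21}, we unfold $m$ forward-backward steps for \eqref{e:var}. To treat all choices of input together, we let the initial point and the bias depend on a variable $u$ in a Hilbert space $\UU$, through bounded operators $F,B\colon\UU\to\X$:
\begin{equation}\label{e:net}
\begin{cases}
\textbf{Initialization:} & x_0=\overline x_0+Fu,\qquad b_0=Bu,\\
\textbf{Layer $n\in\{1,\dots,m\}$:} & z_n=W_nx_{n-1}+V_nb_0,\qquad x_n=R_n(z_n),
\end{cases}
\end{equation}
where
\[
R_n=\prox_{\lambda_n\mu_ng},\quad W_n=\Id-\lambda_nA_n,\quad A_n=T^*T+\tau_nD^*D,\quad V_n=\lambda_n\eta_{n-1}\cdots\eta_1 .
\]
The parameters $\lambda_n,\mu_n>0$ and $\tau_n\ge0$ are learned, and the $\eta_n>0$ are leakage factors. We say that there is no leakage when $V_n=\lambda_n$ for all $n$. Perturbations of the bias correspond to $B=\Id$, and perturbations of the data to $u=y$ and $B=T^*$. The joint input $u=(x_0,b_0)$ and the initialization $x_0=b_0$ are also special cases. We write $X_n$ for the Jacobian of $u\mapsto x_n$.

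\paragraph{Related works and contributions}
The main stability result of Chouzenoux, Della Valle and Pesquet \cite[Propositions 3.4, 3.9 and 3.12]{CDP21} is a Lipschitz constant of the form $\theta_m/2^{m-1}$ for \eqref{e:net}. It is obtained by applying the estimate of Combettes and Pesquet \cite{CP20} on a product space, and it extends the analysis of the initialization in \cite{BCCPP}. It assumes that $T^*T$ and $D^*D$ commute and treats the parameters as independent of the input. The sequel \cite{CDP24} adds strongly convex penalties, layer-dependent regularization operators and weighted norms on the bias, still with a common eigenbasis. Other Lipschitz certificates rely on semidefinite programming \cite{Fazlyab} or on refinements of \cite{CP20}, see \cite{PD}. All these results concern the first singular value only.

Traces of Jacobians of unrolled networks are studied in \cite{Mardani}, under an incoherence assumption on the weights. Products of singular values are the subject of $k$-contraction theory \cite{WKM,OOM}, which measures sensitivity to the initial state, whereas here the perturbation enters every layer. Majorization has long been used to bound sums and products of eigenvalues of solutions to Lyapunov equations \cite{Komaroff}, and Proposition~\ref{p:lift} below is a nonlinear relative of that technique. We also borrow from the linear theory the idea that stopping a gradient method at time $t$ acts as a ridge penalty of weight $1/t$ \cite{EHN,AKT}.

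This article makes three contributions.
\begin{enumerate}
\item We determine the worst-case singular spectrum of the network. Suppose for simplicity that $F=0$, that $A_n=A$ and $\lambda_n\|A\|\le1$ for all $n$, and that there is no leakage. Denote singular values by $s_j$ and set
\[
M=A+\Big(\sum_{n=1}^m\lambda_n\Big)^{-1}\Id,\qquad \gamma_j=s_j(M^{-1/2})\,s_j(M^{-1/2}B).
\]
Theorem~\ref{t:main} shows that, for all $m$ and $k$,
\begin{equation}\label{e:intro}
\frac12\,(\gamma_1\cdots\gamma_k)^{1/k}\;\le\;\sup_{g,\,u}\big(s_1(X_m)\cdots s_k(X_m)\big)^{1/k}\;\le\;2\,(\gamma_1\cdots\gamma_k)^{1/k}.
\end{equation}
Neither constant can be improved. The upper bound extends to layer-dependent $\tau_n$, to leakage, to all nonexpansive activations and, with a larger constant, to all stepsizes with $\lambda_n\|A_n\|<2$. The case $k=1$ gives a Lipschitz constant within a factor $4$ of the optimal one, in a regime where the constant of \cite{CDP21} can grow exponentially with $m$. The full statement does not follow from any Lipschitz inequality, even an optimal weighted one (Proposition~\ref{p:gap}).
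\item In the networks trained in \cite{CDP21,BCCPP}, $\mu_n$ is the output of a hidden layer fed with $x_{n-1}$, a dependence which the Lipschitz estimates of \cite{CDP21} do not cover. We bound the singular spectrum of such networks and give the exact threshold for stability uniformly in depth (Proposition~\ref{p:hidden}).
\item We determine the worst-case variance of the output under white noise, up to constants. It is pointed out in \cite{CDP21} that the network is not known to form a regularizing family. For the discretized Abel model used there, we give conditions on the parameters under which it attains the minimax rate, uniformly in the discretization.
\end{enumerate}
Optimality is always meant in the worst case over penalties. For longer stepsizes we still obtain a valid bound (Proposition~\ref{p:general}), but we do not claim that it is sharp or that it improves the constant of \cite{CDP21}.

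\paragraph{Outline}
Section~\ref{s:not} fixes the notation and recalls the singular value inequalities that we use. Section~\ref{s:stab} contains the stability results and the comparison with Lipschitz certificates. Section~\ref{s:ex} treats white noise and Abel operators.

\section{Notation}\label{s:not}

Hilbert spaces are real and separable, and linear operators are bounded. For self-adjoint operators, $\preceq$ is the Loewner order and $|W|=(W^2)^{1/2}$. The set of proper lower semicontinuous convex functions on $\X$ is $\Gamma_0(\X)$. For $g\in\Gamma_0(\X)$, the point $x=\prox_g(z)$ is characterized by $z-x\in\partial g(x)$, and $\prox_g$ is nonexpansive \cite{BC}.

The singular values of an operator $L$, compact or not, are
\[
s_j(L)=\sup_{\dim E=j}\ \min_{h\in E,\ \|h\|=1}\|Lh\|,
\]
with $s_j(L)=0$ if the domain has no subspace $E$ of dimension $j$. Thus $s_1(L)=\|L\|$, $s_j(L^*)=s_j(L)$, $s_j(L^*L)=s_j(L)^2$ and $\|L\|_{\HS}^2=\sum_js_j(L)^2$. We put $s(L)=(s_j(L))_{j\ge1}$ and $\vol_k(L)=s_1(L)\cdots s_k(L)$. For nonnegative nonincreasing sequences, $\xi\plog\xi'$ means that $\xi_1\cdots\xi_k\le\xi_1'\cdots\xi_k'$ for every $k$ (weak log-majorization). Sequences are multiplied termwise.

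\begin{proposition}[Horn, Ky Fan, Weyl; see {\cite[Sections 3.3 and 3.4]{HJ}}]\label{p:known}\leavevmode
\begin{enumerate}
\item $s(L_1L_2)\plog s(L_1)s(L_2)$.
\item $\sum_{j\le k}s_j(L_1+L_2)\le\sum_{j\le k}\big(s_j(L_1)+s_j(L_2)\big)$ for every $k$.
\item Let $f\colon[0,+\infty[\to\R$ be continuous and nondecreasing, with $f\circ\exp$ convex. If $\xi\plog\xi'$, then $\sum_{j\le k}f(\xi_j)\le\sum_{j\le k}f(\xi_j')$ for every $k$.
\end{enumerate}
\end{proposition}

Items (i) and (ii) pass from matrices to operators, because restricting an operator does not increase its singular values, and its first $k$ singular values are approached by those of its finite-dimensional restrictions.

For $H\succeq0$ on $\X$ and $j\le\dim\X$, let
\[
\alpha_j(H)=\inf_{\dim E=j}\ \max_{x\in E,\ \|x\|=1}\ip{x}{Hx}.
\]
In finite dimension these are the eigenvalues in increasing order. They are monotone in $H$, and the definitions give $s_j((H+c\,\Id)^{-1/2})=(\alpha_j(H)+c)^{-1/2}$ for $c>-\alpha_1(H)$. The spectral subspace of $H$ associated with $[0,\alpha_j(H)[$ has dimension less than $j$. Hence, if $p$ is nonnegative and nonincreasing on $[0,\|H\|]$,
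\begin{equation}\label{e:spec}
s_j(p(H))\le p(\alpha_j(H)).
\end{equation}

An input $u$ is called \emph{regular} if the maps $x_0,\dots,x_m$ are G\^ateaux differentiable at $u$. These maps are Lipschitz, so almost every input is regular, in the sense of Lebesgue if $\dim\UU<\infty$ and outside a Gauss null set in general \cite[Theorem 6.42]{BL}. Statements on the derivatives $X_n$ refer to an arbitrary regular input. We never differentiate the activations. Given two inputs $u$ and $u'$, the symbol $\Delta$ denotes the difference between the corresponding values of a variable.

\section{Stability and log-majorization}\label{s:stab}

We first show how to pass from inequalities between pairs of trajectories to bounds on all singular values. We then choose these inequalities so that the result is sharp.

\subsection{From two-point inequalities to singular values}

\begin{proposition}\label{p:lift}
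Let $x_0,\dots,x_m$ be maps from $\UU$ to $\X$, let $S$ be an operator from $\UU$ to a Hilbert space, let $P_1,\dots,P_m\succeq0$, let $c_0\ge0$ and let $c_1,\dots,c_m>0$. Suppose that, for every pair of inputs and every $n\in\{1,\dots,m\}$,
\begin{equation}\label{e:two}
\|\Delta x_0\|^2\le c_0\|S\Delta u\|^2,\qquad
\|\Delta x_n\|^2\le\ip{\Delta x_{n-1}}{P_n\Delta x_{n-1}}+c_n\|S\Delta u\|^2 .
\end{equation}
Define $\vartheta_{0,j}=c_0$ and $\vartheta_{n,j}=s_j(P_n)\vartheta_{n-1,j}+c_n$. Then
\[
\|\Delta x_m\|\le\sqrt{\vartheta_{m,1}}\,\|S\Delta u\|\qquad\text{and}\qquad s(X_m)\plog\big(\sqrt{\vartheta_{m,j}}\,s_j(S)\big)_{j\ge1}.
\]
\end{proposition}

\begin{proof}
By induction, $\|\Delta x_n\|^2\le\vartheta_{n,1}\|S\Delta u\|^2$ for every $n$, which gives the first claim. At a regular input, taking $\Delta u=\varepsilon h$ and letting $\varepsilon\to0$ yields $\|X_nh\|^2\le\vartheta_{n,1}\|Sh\|^2$. Therefore $X_n=Z_nS$ for a bounded operator $Z_n$ defined on the closure $\HH$ of the range of $S$. The same limit in \eqref{e:two} shows, by density, that for all $w\in\HH$
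\[
\|Z_0w\|^2\le c_0\|w\|^2,\qquad \|Z_nw\|^2\le\|P_n^{1/2}Z_{n-1}w\|^2+c_n\|w\|^2 .
\]
The last term is now a multiple of $\|w\|^2$, so the definition of singular values gives
\begin{equation}\label{e:shift}
s_j(Z_n)^2\le s_j(P_n^{1/2}Z_{n-1})^2+c_n .
\end{equation}
The sequence $(\vartheta_{n,j})_j$ is nonincreasing. We claim that $s(Z_n)^2\plog(\vartheta_{n,j})_j$. This is clear for $n=0$. If it holds for $n-1$, then Proposition~\ref{p:known}(i) gives
\[
s(P_n^{1/2}Z_{n-1})^2\plog\big(s_j(P_n)\vartheta_{n-1,j}\big)_j .
\]
The function $f(\xi)=\ln(\xi+c_n)$ satisfies the hypotheses of Proposition~\ref{p:known}(iii). With \eqref{e:shift}, we obtain
\[
\prod_{j\le k}s_j(Z_n)^2\le\prod_{j\le k}\big(s_j(P_n)\vartheta_{n-1,j}+c_n\big)=\prod_{j\le k}\vartheta_{n,j},
\]
which proves the claim. It remains to apply Proposition~\ref{p:known}(i) to $X_m=Z_mS$.
\end{proof}

Inequalities of the form \eqref{e:two} will come from the following version of the Cauchy--Schwarz inequality.

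\begin{lemma}\label{l:cs}
Let $H$ be self-adjoint on $\X$, and let $w,p,\beta$ be bounded Borel functions on its spectrum such that $p\ge0$, $\inf\beta>0$, $\beta\le1$ and $w^2\le p\,(1-\beta)$. Then, for all $d,v\in\X$,
\[
\|w(H)d+v\|^2\le\ip{d}{p(H)d}+\ip{v}{\beta(H)^{-1}v}.
\]
In particular, if $W$ is self-adjoint and $\rho>\|W\|$,
\begin{equation}\label{e:rho}
\rho^{-1}\|Wd+v\|^2\le\ip{d}{|W|d}+\ip{v}{(\rho\,\Id-|W|)^{-1}v}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K_1=(w/\sqrt p)(H)$, with the convention $0/0=0$, and let $K_2=\beta(H)^{1/2}$. Since $K_1^2+K_2^2\preceq\Id$, the operator $[K_1\ K_2]\colon\X\times\X\to\X$ has norm at most $1$. Apply it to $(p(H)^{1/2}d,K_2^{-1}v)$. For \eqref{e:rho}, take $H=W$, $w(\omega)=\omega$, $p(\omega)=\rho|\omega|$ and $\beta(\omega)=1-|\omega|/\rho$.
\end{proof}

This already gives a bound with no restriction on the parameters.

\begin{proposition}\label{p:general}
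Let $R_1,\dots,R_m$ be nonexpansive and let $\rho_n>\|W_n\|$. Choose $S$, $c_0\ge0$ and $c_1,\dots,c_m>0$ such that
\[
F^*F\preceq c_0S^*S,\qquad \rho_nV_n^2\,B^*(\rho_n\Id-|W_n|)^{-1}B\preceq c_nS^*S,
\]
which is always possible with $S=\Id$. Then the conclusions of Proposition~\ref{p:lift} hold for network \eqref{e:net}, with $P_n=\rho_n|W_n|$.
\end{proposition}

\begin{proof}
We have $\|\Delta x_n\|\le\|W_n\Delta x_{n-1}+V_nB\Delta u\|$, so \eqref{e:two} follows from \eqref{e:rho}.
\end{proof}

\subsection{Sharp stability results for the network}

We now consider the usual range of stepsizes for the forward-backward algorithm.

\begin{assumption}\label{a:main}
There are $\tau\ge0$ and $\chi\in\,]0,1]$ such that, for every $n\in\{1,\dots,m\}$,
\[
\tau_n\ge\tau,\qquad V_n\le\lambda_n,\qquad \lambda_n\|A_n\|\le\frac{2}{1+\chi}.
\]
\end{assumption}

Such a $\chi$ exists as soon as $\lambda_n\|A_n\|<2$ for all $n$, and one can take $\chi=1$ if $\lambda_n\|A_n\|\le1$ for all $n$. The last condition ensures that
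\begin{equation}\label{e:chi}
|1-\lambda_n\alpha|\le1-\chi\lambda_n\alpha\qquad\text{for all }\alpha\in[0,\|A_n\|].
\end{equation}
We set
\begin{equation}\label{e:gamma}
A=T^*T+\tau D^*D,\quad t=\chi\sum_{n=1}^m\lambda_n,\quad M=A+t^{-1}\Id,\quad\gamma_j=s_j(M^{-1/2})\,s_j(M^{-1/2}B),
\end{equation}
and we abbreviate $\alpha_j(A)$ to $\alpha_j$. The two factors of $\gamma_j$ are sorted separately. This reflects the fact that an activation can transfer a perturbation from a mode where it enters easily to a mode where it decays slowly. The next lemma provides the subspaces that perform this transfer.

\begin{lemma}\label{l:geo}
Let $L_1,L_2$ be operators defined on a Hilbert space $\HH$, and let $k\le\dim\HH$. Then
\[
\sup_{G\subset\HH,\ \dim G=k}\vol_k(L_1|_G)\,\vol_k(L_2|_G)\ge2^{-k}\vol_k(L_1)\,\vol_k(L_2).
\]
\end{lemma}

\begin{proof}
After restriction to a subspace on which the first $k$ singular values of both operators are almost attained, we may assume that $\dim\HH<\infty$. Let $E_i$ be spanned by $k$ leading right singular vectors of $L_i$, and let $\Pi_i$ be the orthogonal projection onto $E_i$. Since $\Pi_i$ commutes with $L_i^*L_i$, we have $\|L_iw\|\ge\|L_i\Pi_iw\|$ for all $w$. By multiplicativity of determinants,
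\[
\vol_k(L_i|_G)\ge\vol_k(L_i)\,\vol_k(\Pi_i|_G)
\]
for every $G$ of dimension $k$. The singular value decomposition of $\Pi_1\colon E_2\to E_1$ gives orthonormal bases $(e_j)$ of $E_1$ and $(f_j)$ of $E_2$ with $\ip{e_i}{f_j}=0$ for $i\ne j$ and $\varrho_j=\ip{e_j}{f_j}\ge0$. The vectors $w_j=(e_j+f_j)/\|e_j+f_j\|$ are orthonormal, and
\[
\Pi_1w_j=\sqrt{(1+\varrho_j)/2}\;e_j,\qquad \Pi_2w_j=\sqrt{(1+\varrho_j)/2}\;f_j .
\]
Their span $G$ thus satisfies $\vol_k(\Pi_i|_G)\ge2^{-k/2}$ for $i=1,2$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:main} hold, let $F=0$, and let $\gamma=(\gamma_j)_{j\ge1}$ be given by \eqref{e:gamma}.
\begin{enumerate}
\item For all nonexpansive activations $R_1,\dots,R_m$, network \eqref{e:net} satisfies
\[
\|\Delta x_m\|\le\frac2\chi\,\|M^{-1/2}\|\,\|M^{-1/2}B\Delta u\|\le\frac{2\gamma_1}{\chi}\|\Delta u\|
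\qquad\text{and}\qquad s(X_m)\plog\frac2\chi\,\gamma .
\]
\item Suppose that there is no leakage and that $\tau_n=\tau$ for all $n$. Then, for every $k$,
\[
\sup_{g\in\Gamma_0(\X)}\ \sup_{u\ \mathrm{regular}}\vol_k(X_m)\ge2^{-k}\gamma_1\cdots\gamma_k .
\]
\item Suppose that there is no leakage, that $\tau_n\le\kappa\tau$ for all $n$ and some $\kappa\ge1$, and that $\kappa=1$ or $\chi=1$. Then there is a single $g\in\Gamma_0(\X)$ for which the network is affine and
\[
s_j(X_m)\ge\frac{\gamma_{4j-3}}{3\kappa}\qquad\text{for every }j\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Estimate for one layer.}
Let $\delta_n=\chi\lambda_n/t$, so that $\delta_n\in\,]0,1]$ and $\sum_n\delta_n=1$. For $\omega\in[0,t\|A_n\|]$, define $w_n(\omega)=1-\lambda_n\omega/t$, $\beta_n(\omega)=\delta_n(1+\omega)/2$ and
\[
p_n(\omega)=
\begin{cases}
\dfrac{1-\delta_n\omega}{1-\beta_n(\omega)}=1+\dfrac{\delta_n(1-\omega)}{2(1-\delta_n)+\delta_n(1-\omega)}&\text{if }\omega<1,\\[3mm]
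1-\beta_n(\omega)&\text{if }\omega\ge1 .
\end{cases}
\]
By \eqref{e:chi}, $|w_n(\omega)|\le1-\delta_n\omega$. In particular $\delta_n\omega\le1$, so $\delta_n/2\le\beta_n\le1$. The function $p_n$ is nonincreasing, with values in $[0,2]$. Moreover $w_n^2\le p_n(1-\beta_n)$. Indeed, for $\omega<1$ we have $w_n^2\le1-\delta_n\omega$, and for $\omega\ge1$ we have $|w_n|\le1-\delta_n\omega\le1-\beta_n$.

Apply Lemma~\ref{l:cs} with $H=tA_n$, $d=\Delta x_{n-1}$ and $v=V_nB\Delta u$. We have $w_n(H)=W_n$ and
\[
\beta_n(H)=\frac{\chi\lambda_n}{2}\,(A_n+t^{-1}\Id)\succeq\frac{\chi\lambda_n}{2}\,M .
\]
Since inversion reverses the Loewner order, $V_n\le\lambda_n$ and $R_n$ is nonexpansive, \eqref{e:two} holds with
\[
S=M^{-1/2}B,\qquad P_n=p_n(tA_n),\qquad c_0=0,\qquad c_n=\frac{2\lambda_n}{\chi}=\frac{2t\delta_n}{\chi^2}.
\]

\medskip\noindent\textbf{Proof of (i).}
Fix $j\le\dim\X$ and put $\omega=t\alpha_j$. Since $A_n\succeq A$, \eqref{e:spec} gives $s_j(P_n)\le p_n(\omega)$. Hence $\vartheta_{n,j}\le t\chi^{-2}\psi_n$, where
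\[
\psi_0=0,\qquad\psi_n=p_n(\omega)\psi_{n-1}+2\delta_n .
\]
We show that $\psi_m\le4/(1+\omega)$. If $\omega\ge1$, then $\psi_n$ is a convex combination of $\psi_{n-1}$ and $4/(1+\omega)$, with weights $1-\beta_n(\omega)$ and $\beta_n(\omega)$, and the bound follows. If $\omega<1$, let $\Sigma_n=\delta_1+\dots+\delta_n$. As $\Sigma_{n-1}\le1-\delta_n$, we have $(p_n(\omega)-1)\Sigma_{n-1}\le\delta_n(1-\omega)/2$. So $\psi_{n-1}\le4\Sigma_{n-1}/(1+\omega)$ implies
\[
\psi_n\le\frac{4\Sigma_{n-1}+2\delta_n(1-\omega)+2\delta_n(1+\omega)}{1+\omega}=\frac{4\Sigma_n}{1+\omega},
\]
and the bound follows from $\Sigma_m=1$. In both cases,
\[
\vartheta_{m,j}\le\frac{4}{\chi^2(\alpha_j+t^{-1})}=\frac4{\chi^2}\,s_j(M^{-1/2})^2 .
\]
Since $s_j(X_m)=0$ for $j>\dim\X$, Proposition~\ref{p:lift} yields (i).

\medskip\noindent\textbf{Proof of (ii).}
We may assume that $k\le\dim\X$. Let $G\subset\X$ have an orthonormal basis $(f_1,\dots,f_k)$, let $e_i=M^{-1/2}f_i$, let $E$ be the span of the $e_i$, and take $g=\iota_E$. Denote by $I\colon E\to\X$ the inclusion. Every activation equals $II^*$, so the network is affine and $X_m=I\,\phi_m(I^*AI)\,I^*B$, where
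\[
\phi_0=0,\qquad\phi_n(\alpha)=(1-\lambda_n\alpha)\phi_{n-1}(\alpha)+\lambda_n .
\]
For $\alpha\in[0,\|A\|]$, \eqref{e:chi} gives $1-\alpha\phi_m(\alpha)=\prod_n(1-\lambda_n\alpha)\le e^{-t\alpha}\le(1+t\alpha)^{-1}$. Also $\phi_m(0)\ge t$. Thus
\begin{equation}\label{e:phi}
\phi_m(\alpha)\ge(\alpha+t^{-1})^{-1}\qquad\text{for }\alpha\in[0,\|A\|].
\end{equation}
It follows that $\|X_mh\|\ge\|(I^*MI)^{-1}I^*Bh\|$ for all $h$, whence
\[
\vol_k(X_m)\ge\frac{\det(I^*BB^*I)^{1/2}}{\det(I^*MI)} .
\]
Let $\Gamma_1$ and $\Gamma_2$ be the Gram matrices of $(e_i)$ and of $(B^*e_i)$. Since $\ip{e_i}{Me_j}=\ip{f_i}{f_j}$, we have $\det(I^*MI)=1/\det\Gamma_1$ and $\det(I^*BB^*I)=\det\Gamma_2/\det\Gamma_1$. Therefore
\[
\vol_k(X_m)\ge(\det\Gamma_1\det\Gamma_2)^{1/2}=\vol_k(M^{-1/2}|_G)\,\vol_k(B^*M^{-1/2}|_G).
\]
Taking the supremum over $G$ and using Lemma~\ref{l:geo} proves (ii).

\medskip\noindent\textbf{Proof of (iii).}
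We construct unit vectors $e_1,e_2,\dots$ for as long as $\gamma_{4j-3}>0$. Given $e_1,\dots,e_{j-1}$, let $\HH$ be the space of all $f\in\X$ such that $M^{-1/2}f$ is orthogonal to $e_i$, $T^*Te_i$, $D^*De_i$ and $BB^*e_i$ for every $i<j$. Its codimension is at most $4j-4$, so $\|L|_\HH\|\ge s_{4j-3}(L)$ for every operator $L$ on $\X$. By Lemma~\ref{l:geo} with $k=1$, some unit vector $f\in\HH$ satisfies $\|M^{-1/2}f\|\,\|B^*M^{-1/2}f\|\ge\gamma_{4j-3}/3$. For $e_j=M^{-1/2}f/\|M^{-1/2}f\|$, this reads
\begin{equation}\label{e:ej}
\frac{\|B^*e_j\|}{\ip{e_j}{Me_j}}\ge\frac{\gamma_{4j-3}}3 .
\end{equation}
Let $E$ be the closed span of the $e_j$ and let $g=\iota_E$. The compression of each $A_n$ to $E$ is diagonal in the orthonormal basis $(e_j)$. Hence $X_m^*e_j=\phi_{m,j}B^*e_j$, where
\[
\phi_{0,j}=0,\qquad\phi_{n,j}=\big(1-\lambda_n\ip{e_j}{A_ne_j}\big)\phi_{n-1,j}+\lambda_n .
\]
We claim that $\phi_{m,j}\ge(\kappa\ip{e_j}{Me_j})^{-1}$. For $\kappa=1$ this is \eqref{e:phi}. For $\chi=1$, put $\overline\alpha=\kappa\ip{e_j}{Ae_j}$ and $t_n=\lambda_1+\dots+\lambda_n$. The coefficient $1-\lambda_n\ip{e_j}{A_ne_j}$ is nonnegative and at least $1-\lambda_n\overline\alpha$. So $\phi_{n-1,j}\ge t_{n-1}/(1+t_{n-1}\overline\alpha)$ implies
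\[
\phi_{n,j}\ge\frac{(1-\lambda_n\overline\alpha)\,t_{n-1}}{1+t_{n-1}\overline\alpha}+\lambda_n=\frac{t_n}{1+t_{n-1}\overline\alpha}\ge\frac{t_n}{1+t_n\overline\alpha},
\]
and the claim follows by induction.

The vectors $X_m^*e_1,\dots,X_m^*e_j$ are orthogonal by construction. By \eqref{e:ej} and the claim, each has norm at least $\gamma_{4j-3}/(3\kappa)$. This number is thus a lower bound for $s_j(X_m^*)=s_j(X_m)$.
\end{proof}

\begin{corollary}\label{c:schatten}
Under the hypotheses of Theorem~\ref{t:main}(iii), for every $p>0$ and every $k\le+\infty$,
\[
\frac1{4(3\kappa)^p}\sum_{j\le k}\gamma_j^p\;\le\;\sup_{g,\,u}\ \sum_{j\le k}s_j(X_m)^p\;\le\;\Big(\frac2\chi\Big)^p\sum_{j\le k}\gamma_j^p .
\]
The upper bound needs only the hypotheses of Theorem~\ref{t:main}(i).
\end{corollary}

\begin{proof}
For the upper bound, use Proposition~\ref{p:known}(iii) with $f(\xi)=\xi^p$. For the lower bound, note that $\sum_{j\le k}\gamma_j^p\le4\sum_{j\le k}\gamma_{4j-3}^p$, because $\gamma$ is nonincreasing.
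\end{proof}

A perturbed initialization adds one term.

\begin{corollary}\label{c:init}
Let Assumption~\ref{a:main} hold, let the activations be nonexpansive and let $F$ be arbitrary. Then, for every $k\le\dim\X$,
\[
\sum_{j\le k}s_j(X_m)\le\sum_{j\le k}\Big(e^{-t\alpha_j}s_j(F)+\frac2\chi\gamma_j\Big),
\]
and the right-hand side for $k=1$ is a Lipschitz constant of the network.
\end{corollary}

\begin{proof}
We have $\|X_nh\|\le\|(W_nX_{n-1}+V_nB)h\|$ for all $h$. Hence $X_n=J_n(W_nX_{n-1}+V_nB)$ for some linear $J_n$ with $\|J_n\|\le1$. It follows that $X_m=J_mW_m\cdots J_1W_1F+X_m'$, where $X_m'$ is the Jacobian of the network with activations $J_n$ and $F=0$. By \eqref{e:chi} and \eqref{e:spec}, $s_j(W_n)\le1-\chi\lambda_n\alpha_j\le e^{-\chi\lambda_n\alpha_j}$. The inequality now follows from Proposition~\ref{p:known} and Theorem~\ref{t:main}(i). Finally, for a given pair of inputs, choose linear $J_n$ with $\|J_n\|\le1$ and $\Delta x_n=J_n\Delta z_n$, and apply the case $k=1$ to the network with these activations.
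\end{proof}

\begin{remark}[The constants in \eqref{e:intro} are optimal]
If $\X=\R$, $m=1$, $A=B=\lambda_1=1$ and $g=0$, then $X_1=1=2\gamma_1$. Next, take $\X=\R^2$, $\UU=\R$, $Bu=(0,u)$, $A=\diag(1,\alpha)$ with $\alpha>1$, and $\lambda_n=\lambda<1/\alpha$. Put $w_1=1-\lambda$ and $w_2=1-\lambda\alpha$. By the Cauchy--Schwarz inequality, $\|\Delta x_n\|^2\le w_1^2\|\Delta x_{n-1}\|^2+\lambda^2|\Delta u|^2/(1-w_2^2/w_1^2)$. So, for all $g$ and $m$,
\[
\|X_m\|^2\le\frac{\lambda^2}{(1-w_1^2)(1-w_2^2/w_1^2)} .
\]
The right-hand side tends to $1/(4(\alpha-1))$ as $\lambda\to0$, while $\gamma_1^2\to1/\alpha$ as $m\lambda\to\infty$. Taking $\alpha$ large shows that $1/2$ cannot be increased. In this example $g=0$ gives $\|X_m\|\le1/\alpha$, so the unconstrained network can be far from the worst case.
\end{remark}

\subsection{Link with Lipschitz certificates}

\begin{remark}
Consider the setting of \cite[Proposition 3.12]{CDP21} with $x_0=0$, $B=\Id$, no leakage, $\lambda_n=\lambda$ and $\lambda\|A_n\|\le1$. The constant given there is $\widehat\theta_m/2^{m-1}$, where $\widehat\theta_n$ is a linear combination of $1,\widehat\theta_1,\dots,\widehat\theta_{n-1}$. Its coefficients are norms of products of consecutive weights of the network acting on pairs $(x,b)$. Since the $W_n$ commute and are positive semidefinite, testing on pairs $(0,b)$ shows that these coefficients are at least $\sqrt{1+\lambda^2}$ for $n<m$, and at least $\lambda$ for $n=m$. Therefore
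\[
\frac{\widehat\theta_m}{2^{m-1}}\ge\lambda\Big(\frac{1+\sqrt{1+\lambda^2}}2\Big)^{m-1}.
\]
Theorem~\ref{t:main} gives $2/(\alpha_1+1/(m\lambda))$ instead. For $B=\Id$, a bound of this order also follows from the triangle inequality. For perturbations of the data, the triangle inequality gives $\lambda\|T\|\sum_{n<m}(1-\lambda\alpha_1)^n$, whereas the theorem gives at most $2(\alpha_1+1/(m\lambda))^{-1/2}$.
\end{remark}

A weighted Lipschitz inequality $\|\Delta x_m\|\le\|L\Delta u\|$ does control all singular values, since it implies $s_j(X_m)\le s_j(L)$. However, no choice of $L$ recovers Theorem~\ref{t:main}.

\begin{proposition}\label{p:gap}
Let $\X=\Y=\UU=\R^K$, $T=\diag(K^{-1/2},1,\dots,1)$, $D=0$, $B=T^*$, $F=0$, $m=K$ and $V_n=\lambda_n=1$. Then $\|X_m\|_{\HS}^2\le6K$ for every $g\in\Gamma_0(\X)$. On the other hand, if an operator $L$ satisfies $\|\Delta x_m\|\le\|L\Delta u\|$ for every $g\in\Gamma_0(\X)$ and every pair of inputs, then $\|L\|_{\HS}^2\ge K^2/16$.
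\end{proposition}

\begin{proof}
Here $\chi=1$, $t=K$ and $M=\diag(2/K,1+1/K,\dots,1+1/K)$. The $K$ squared singular values of $M^{-1/2}T^*$ lie in $[1/2,1]$. Hence $\sum_j\gamma_j^2\le\tr M^{-1}\le3K/2$, and Corollary~\ref{c:schatten} gives the first claim. Now fix a unit vector $h$ and apply Theorem~\ref{t:main}(ii), with $k=1$, to the network restricted to the line $\R h$. We get
\[
\|Lh\|^2\ge\frac14\,\|M^{-1/2}\|^2\,\|M^{-1/2}T^*h\|^2\ge\frac K{16}.
\]
Summing over an orthonormal basis gives the second claim.
\end{proof}

This obstruction applies to every Lipschitz certificate that uses only the firm nonexpansiveness of the activations, including those computed by semidefinite programming.

\subsection{Network with hidden layers}

We now let $\mu_n=\mu_n(x_{n-1})$ be a function of the previous iterate. We consider penalties $g\in\Gamma_0(\X)$ such that, for some $\nu>0$,
\begin{equation}\label{e:exp}
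e^{-g/\nu}\ \text{ is concave on }\dom g .
\end{equation}
This condition and inequality \eqref{e:bar1} below are familiar from the theory of self-concordant barriers \cite[Section 4.2]{Nesterov}. By concavity of the geometric mean, the logarithmic barrier of $p$ concave constraints satisfies \eqref{e:exp} with $\nu=p$. For the barrier of a slab, as used in \cite{CDP21}, one can take $\nu=1$. Indicator functions satisfy \eqref{e:exp} for every $\nu>0$.

\begin{lemma}\label{l:bar}
Assume \eqref{e:exp}, let $\mu>0$ and let $x=\prox_{\mu g}(z)$. For every $x'\in\dom g$,
\begin{equation}\label{e:bar1}
\ip{z-x}{x'-x}\le\mu\nu\big(1-e^{(g(x)-g(x'))/\nu}\big).
\end{equation}
If $x'=\prox_{\mu'g}(z')$ with $\mu'>0$, then
\begin{equation}\label{e:bar2}
\|x-x'\|^2\le\ip{x-x'}{z-z'}+\nu\big(\sqrt\mu-\sqrt{\mu'}\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varrho=e^{(g(x)-g(x'))/\nu}$ and $\varepsilon\in\,]0,1[$. Since $(z-x)/\mu\in\partial g(x)$, \eqref{e:exp} gives
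\[
\frac\varepsilon\mu\ip{z-x}{x'-x}\le g(x+\varepsilon(x'-x))-g(x)\le-\nu\ln(1-\varepsilon+\varepsilon\varrho).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves \eqref{e:bar1}. Adding the inequality obtained by exchanging the two points yields
\[
\|x-x'\|^2-\ip{x-x'}{z-z'}\le\nu\big(\mu+\mu'-\mu\varrho-\mu'/\varrho\big),
\]
and $\mu\varrho+\mu'/\varrho\ge2\sqrt{\mu\mu'}$.
\end{proof}

The relevant quantity is therefore the Lipschitz constant of $\sqrt{\mu_n}$. It is finite for the hidden layers of \cite{CDP21}, which are Lipschitz maps followed by the Softplus function $f(\xi)=\beta^{-1}\ln(1+e^{\beta\xi})$. Indeed, $0\le f'=1-e^{-\beta f}\le\sqrt{\beta f}$, so $\sqrt f$ is $\sqrt\beta/2$-Lipschitz.

\begin{proposition}\label{p:hidden}
Let Assumption~\ref{a:main} and \eqref{e:exp} hold, and let $F=0$. Suppose that $\mu_n\colon\X\to\,]0,+\infty[$ and that $\sqrt{\mu_n}$ is $\ell$-Lipschitz for every $n$. Set $\zeta=\nu\ell^2$ and $Q=\chi A-\zeta\,\Id$.
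\begin{enumerate}
\item If $\zeta<\chi\alpha_1$, then at every depth the network is $\|Q^{-1/2}\|\,\|Q^{-1/2}B\|$-Lipschitz, and
\[
s(X_m)\plog s(Q^{-1/2})\,s(Q^{-1/2}B).
\]
\item Let $\chi=1$, $B=\Id$, $\overline x_0=0$, $V_n=\lambda_n=\lambda$ and $\tau_n=\tau$. For fixed $\nu$ and $\ell$, the supremum of the best Lipschitz constant of the network, over all depths and all $g$ and $\mu_n$ as above, equals $1/(\alpha_1-\zeta)$ if $\zeta<\alpha_1$, and $+\infty$ otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Upper bound.}
Let $\rho_n=1-\lambda_n\zeta$ and $S=Q^{-1/2}B$. By \eqref{e:chi}, $|W_n|\preceq\Id-\chi\lambda_nA$. So $\rho_n\Id-|W_n|\succeq\lambda_nQ$, and in particular $\rho_n>\|W_n\|$. Inequality \eqref{e:bar2} and Young's inequality give
\[
2\|\Delta x_n\|^2\le\rho_n\|\Delta x_n\|^2+\rho_n^{-1}\|\Delta z_n\|^2+2\lambda_n\zeta\|\Delta x_{n-1}\|^2,
\]
and \eqref{e:rho} gives
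\begin{equation}\label{e:dz}
\rho_n^{-1}\|\Delta z_n\|^2\le\ip{\Delta x_{n-1}}{(\Id-\chi\lambda_nA)\Delta x_{n-1}}+\lambda_n\|S\Delta u\|^2 .
\end{equation}
Combining the two and dividing by $2-\rho_n=1+\lambda_n\zeta$, we obtain \eqref{e:two} with
\[
c_0=0,\qquad c_n=\frac{\lambda_n}{1+\lambda_n\zeta},\qquad P_n=\frac{(1+2\lambda_n\zeta)\Id-\chi\lambda_nA}{1+\lambda_n\zeta}=\Id-c_nQ\succeq0 .
\]
By \eqref{e:spec}, $s_j(P_n)\le1-c_n(\chi\alpha_j-\zeta)$. By induction, $\vartheta_{n,j}\le(\chi\alpha_j-\zeta)^{-1}=s_j(Q^{-1/2})^2$ for $j\le\dim\X$. Proposition~\ref{p:lift} proves (i), and hence the upper bound in (ii).

\medskip\noindent\textbf{Lower bound.}
Let $e$ be a unit vector and $\alpha=\ip{e}{Ae}$. Define $g(\xi e)=-\nu\ln\xi$ for $\xi>0$ and $g=+\infty$ elsewhere, and let $\mu_n(x)=(1+\ell\|x\|)^2$. For the input $u=be$ with $b>0$, we have $x_n=\xi_ne$, where $\xi_0=0$, $\xi_n>0$ for $n\ge1$, and
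\[
\xi_n=(1-\lambda\alpha)\xi_{n-1}+\lambda b+\lambda\nu\,\frac{(1+\ell\xi_{n-1})^2}{\xi_n}.
\]
The last term is at least $\lambda\zeta\xi_{n-1}^2/\xi_n\ge\lambda\zeta(2\xi_{n-1}-\xi_n)$. With $c=\lambda/(1+\lambda\zeta)$, it follows that
\[
\xi_n\ge\big(1-c(\alpha-\zeta)\big)\xi_{n-1}+cb,
\]
where the coefficient of $\xi_{n-1}$ is nonnegative. Letting $b\to+\infty$ shows that the Lipschitz constant is at least $c\sum_{n=0}^{m-1}(1-c(\alpha-\zeta))^n$. We conclude by choosing $e$ so that $\alpha\to\alpha_1$, and then letting $m\to\infty$.
\end{proof}

When $\zeta>\alpha_1$, the same example shows that the Lipschitz constant can grow exponentially with the depth, although all frozen values of the $\mu_n$ give networks that obey Theorem~\ref{t:main}.

\begin{remark}
In Proposition~\ref{p:hidden}(i), let also each $\tau_n$ be an $\ell'$-Lipschitz function of $u$ whose values satisfy Assumption~\ref{a:main}. Suppose that $\|Q^{-1/2}D^*Dx\|\le\Lambda$ on $\dom g\cup\{\overline x_0\}$, as happens for bounded constraint sets. With primes marking the second input, we have
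\[
\Delta z_n=W_n(u)\Delta x_{n-1}+V_nB\Delta u-\lambda_n\Delta\tau_n\,D^*Dx_{n-1}' .
\]
So \eqref{e:dz} holds with $S=(\|Q^{-1/2}B\|+\Lambda\ell')\Id$, and the network is $\|Q^{-1/2}\|(\|Q^{-1/2}B\|+\Lambda\ell')$-Lipschitz. The particular rule for $\tau_n$ in \cite{CDP21} is an unbounded quotient, and it would have to be modified to meet these hypotheses.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{Problem formulation}

In this section $\X$ and $\Y$ are finite-dimensional, $x_0=0$, $B=T^*$, and the input is
\[
y=Tx^\dagger+\sigma\xi,
\]
where $\sigma>0$ and $\xi$ is a standard Gaussian vector. We first return to parameters that do not depend on the data.

\begin{proposition}\label{p:var}
Under Assumption~\ref{a:main}, for all nonexpansive activations,
\[
\E\|x_m-\E x_m\|^2\le\frac{4\sigma^2}{\chi^2}\sum_j\gamma_j^2 .
\]
Under the hypotheses of Theorem~\ref{t:main}(iii), there is $g\in\Gamma_0(\X)$ for which the left-hand side is at least $\sigma^2(6\kappa)^{-2}\sum_j\gamma_j^2$.
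\end{proposition}

\begin{proof}
The Gaussian Poincar\'e inequality states that $\operatorname{Var}f(\xi)\le\E\|\nabla f(\xi)\|^2$ for every real Lipschitz function $f$ \cite[Section 3.7]{BLM}. Summing over the coordinates of $x_m$ gives $\E\|x_m-\E x_m\|^2\le\sigma^2\,\E\|X_m\|_{\HS}^2$, with equality when the network is affine. We conclude as in Corollary~\ref{c:schatten} with $p=2$, using the affine network of Theorem~\ref{t:main}(iii) for the lower bound.
\end{proof}

\subsection{Operators of Abel type}

Let $\X=\R^K$ and $\|x\|_{(s)}^2=\sum_{j=1}^Kj^{2s}x(j)^2$. We assume that $D$ is diagonal and that, for all $x$,
\begin{equation}\label{e:link}
c_\star^{-1}\|x\|_{(-a)}\le\|Tx\|\le c_\star\|x\|_{(-a)},\qquad c_\star^{-1}\|x\|_{(r)}\le\|Dx\|\le c_\star\|x\|_{(r)},
\end{equation}
where $a>0$, $r\ge0$ and $a+r>1/2$. The diagonal model for the Abel operator of order $a$ in \cite[Section 4.2]{CDP21} satisfies \eqref{e:link} with $c_\star$ independent of $K$. We do not require $T^*T$ to be diagonal. Below, $\lesssim$ hides constants that depend only on $a$, $r$, $c_\star$ and $\kappa$.

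Write $\tau=N^{-2(a+r)}$ with $N\ge1$. By \eqref{e:link},
\begin{equation}\label{e:Alow}
A\succeq c_\star^{-2}N^{-2a}\diag\big((j/N)^{-2a}+(j/N)^{2r}\big)_{1\le j\le K}.
\end{equation}
The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence
\begin{equation}\label{e:abel}
\alpha_1^{-1}\lesssim N^{2a},\qquad\tr(A^{-1}T^*T)\lesssim\sum_{j\ge1}\frac1{1+(j/N)^{2a+2r}}\lesssim N .
\end{equation}
Since $\sum_j\gamma_j^2\le\alpha_1^{-1}\tr(A^{-1}T^*T)$, Proposition~\ref{p:var} bounds the variance by a multiple of $\chi^{-2}\sigma^2N^{2a+1}$, for every depth and every $K$.

The same one-layer inequalities control the total error, even if the parameters are computed from the data. The choice of $\tau$ below is the classical one for regularization in Hilbert scales \cite{Natterer,EHN}, adapted to white noise.

\begin{proposition}\label{p:rate}
Assume \eqref{e:link} and \eqref{e:exp}, and suppose that there is no leakage. Let $r\le q\le a+2r$, $\sigma\le1$, $N=\sigma^{-2/(2q+2a+1)}$ and $\tau=N^{-2(a+r)}$. Let $\lambda_n,\tau_n,\mu_n$ be positive measurable functions of $y$ such that
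\[
\tau\le\tau_n\le\kappa\tau,\qquad\lambda_n\|A_n\|\le1,\qquad\nu\mu_n\le\sigma^2N,\qquad\alpha_1\sum_{n=1}^m\lambda_n\ge2q\ln N .
\]
Then, for every $x^\dagger$ in the closure of $\dom g$ with $\|x^\dagger\|_{(q)}\le1$,
\[
\E\|x_m-x^\dagger\|^2\lesssim\sigma^{4q/(2q+2a+1)} .
\]
\end{proposition}

\begin{proof}
Fix $y$. By \eqref{e:bar1} and continuity, $\ip{z_n-x_n}{x^\dagger-x_n}\le\lambda_n\mu_n\nu$. Hence
\[
\|x_n-x^\dagger\|^2\le\|z_n-x^\dagger\|^2+2\lambda_n\sigma^2N .
\]
Moreover, $z_n-x^\dagger=W_n(x_{n-1}-x^\dagger)+\lambda_n(\sigma T^*\xi-\tau_nD^*Dx^\dagger)$. As $0\preceq W_n\preceq(1-\lambda_n\alpha_1)\Id$, we can use \eqref{e:rho} with $\rho=1$. This gives
\[
\|x_n-x^\dagger\|^2\le(1-\lambda_n\alpha_1)\|x_{n-1}-x^\dagger\|^2+\lambda_n\Theta,
\]
where
\[
\Theta=2\sigma^2\|A^{-1/2}T^*\xi\|^2+2\kappa^2\tau^2\|A^{-1/2}D^*Dx^\dagger\|^2+2\sigma^2N .
\]
Since $\|x^\dagger\|\le1$, iterating yields $\|x_m-x^\dagger\|^2\le N^{-2q}+\Theta/\alpha_1$. By \eqref{e:Alow},
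\[
\tau^2\|A^{-1/2}D^*Dx^\dagger\|^2\lesssim N^{-2a-2q}\,\sup_{\omega>0}\frac{\omega^{4r+2a-2q}}{1+\omega^{2a+2r}}\le N^{-2a-2q},
\]
because $0\le4r+2a-2q\le2a+2r$. Finally, $\E\|A^{-1/2}T^*\xi\|^2=\tr(A^{-1}T^*T)$. With \eqref{e:abel}, we obtain $\E\|x_m-x^\dagger\|^2\lesssim N^{-2q}+\sigma^2N^{2a+1}$, and both terms equal $\sigma^{4q/(2q+2a+1)}$.
\end{proof}

This is the minimax rate over a Sobolev ball of order $q$ for a problem that is ill-posed of degree $a$ \cite{Cavalier}. It holds uniformly in $K$ and whatever the outcome of training, provided that the parameters are kept in the stated ranges. A particular constraint set may allow a faster rate.

\section{Conclusion}

The sensitivity of the unfolded forward-backward network to its data is governed by one explicit sequence, $\gamma_j=s_j(M^{-1/2})\,s_j(M^{-1/2}B)$. Up to constants, its first term is the worst-case Lipschitz constant, its geometric means describe the expansion of volumes, and the sum of its squares is the amplification of white noise. The method needs no common eigenbasis, and it applies to hidden layers that compute the barrier parameter, up to the exact threshold $\nu\ell^2=\alpha_1$.

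We have not obtained matching lower bounds in the presence of leakage or when the weights $\tau_n$ vary over many scales, nor sharp bounds for stepsizes with $\lambda_n\|A_n\|\ge2$. It would also be useful to know how much can be gained for special activations, such as separable ones.

\end{document}
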